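# Learning the Graph for Semi-supervised Learning in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of graph-based semi-supervised learning depends strongly on the bandwidth of the Gaussian kernel used to weight the edges. Published algorithms with guarantees for tuning this parameter explore the loss one constant piece at a time. They spend at least quadratic time on each piece, and the fastest needs convex soft labels and well-conditioned Laplacians.

We show that all bandwidths together cost little more than one. For a graph with $m$ edges and a polynomially bounded range of bandwidths, we build in time $\tilde O(m/\gamma^2)$ a data structure that returns the harmonic soft label of *any node at any bandwidth*, to within $\gamma$, in time $\tilde O(1/\gamma^2)$. No assumption is made on the graph or the distances. For $b$-bit squared distances the same holds over all positive bandwidths, with an extra factor $b$ in preprocessing. As a consequence, the bandwidth can be learned up to a margin $\gamma$ in nearly linear time per instance, both online and from random instances. Some approximation is necessary: under the Strong Exponential Time Hypothesis, exact tuning takes time $n^{5/4-o(1)}$ even on 5-nearest-neighbor graphs.

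## 1 Introduction

Graph-based semi-supervised learning extends a few labels to a large dataset by propagating them over a similarity graph. In the standard method of Zhu et al. [2003], the edge $\{u,v\}$ has weight $e^{-d(u,v)^2/\sigma^2}$, and the soft labels are the harmonic extension of the known labels. For a fixed bandwidth $\sigma$, this is one Laplacian system, which can be solved in nearly linear time. Choosing $\sigma$ with guarantees has been far more expensive.

Balcan and Sharma [2021] proposed learning $\sigma$ from several instances of the same domain. The loss on one instance is piecewise constant in $\sigma$, and their algorithm finds one piece in time $\tilde O(n^4)$ on $n$ points. Sharma and Jones [2023] reduced this to $\tilde O(mn\sqrt\kappa)$, where $\kappa$ is a condition number, assuming that each soft label is convex and smooth in $\sigma$. Finding the best bandwidth multiplies these costs by the number of pieces. This leaves open whether learning the graph is inherently harder than using it.

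We show that it is not, up to logarithmic factors and a small margin. The difficulty is that soft labels are complicated functions of $\sigma$. Even on sparse graphs, a constant fraction of the predictions can flip $n^{\Omega(1)}$ times while $\sigma$ changes by a factor $\sqrt2$ (Section 5). A small grid therefore fails, as do low-degree interpolation of the soft labels and any method that lists all label changes.

Our algorithm uses the fact that a soft label is an absorption probability of a random walk. We cut the walk into stages whose transition probabilities are close to low-degree polynomials in $1/\sigma^2$. The transition matrices are too large to write down, but a few Laplacian solves give a linear sketch of every row, as a polynomial in $1/\sigma^2$. From its sketch, each node decodes a random pointer to a later stage. The pointer has essentially the right distribution at every bandwidth, yet changes only polylogarithmically often. A dynamic tree then composes the stages for all bandwidths at once.

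### 1.1 Main Contributions

- (Section 3) In nearly linear time, we construct a random forest that varies with $\sigma$. At every bandwidth, the root of each node is distributed like the endpoint of its random walk, up to an error $\epsilon$ that costs only $\mathrm{polylog}(1/\epsilon)$ (Theorem 3.4). Averaging such forests gives all soft labels at all bandwidths (Theorem 3.5).
- (Section 4) We learn the bandwidth in nearly linear time per instance, with logarithmic sample complexity and $\tilde O(\sqrt T)$ regret. The learner needs one validation label per instance. It needs no convexity, conditioning or dispersion assumption. For the 0–1 loss it competes with the best margin loss, and for the absolute loss no margin is needed.
- (Section 5) We prove that the additive slack in these guarantees cannot be removed in nearly linear time, unless the Strong Exponential Time Hypothesis (SETH) fails.

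### 1.2 Related Work

**Data-driven algorithm design.** The framework is due to Gupta and Roughgarden [2017], and its semi-bandit form to Balcan et al. [2020]. The closest works to ours are Balcan and Sharma [2021] and Sharma and Jones [2023]. They locate the endpoints of one piece to high precision, whereas we approximate the whole loss curve up to a margin. Balcan et al. [2024] and Du et al. [2025] bound the sample complexity of tuning graph-based learners. Sharma [2026] bounds the expected number of mincut changes under smoothed Gaussian weights.

**Laplacian solvers and random forests.** We use the solver of Spielman and Teng [2014] as a black box. Applying a solver to random sketching vectors goes back to Spielman and Srivastava [2011]. Treating weights one scale at a time is a known way to avoid condition numbers [Cohen et al., 2017].

For fixed weights, harmonic labels are expectations over random spanning forests [Wilson, 1996; Pilavcı et al., 2021], which can be sampled in nearly linear time [Anari et al., 2021]. Avena and Gaudillière [2018] couple such forests across all values of a uniform killing rate, by simulating random walks. Our forests are not subgraphs of the input. They reproduce only the distribution of each node's root, and this relaxation lets us handle a parameter that moves every weight at a different rate.

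**Sampling from sketches.** Lemma 3.2 is a variant of the perfect $\ell_1$ sampler of Jayaram and Woodruff [2018], which builds on precision sampling [Andoni et al., 2011]; see also Swartworth et al. [2025]. The idea of making acceptance independent of the sampled index comes from that work. We give a self-contained version that tolerates numerical error and has a decoder made of linear tests.

## 2 Notation and Formal Setup

An instance is a simple graph on labeled nodes $L$ and unlabeled nodes $U$, with at most $n$ nodes and $m\ge n/2$ edges. It has labels $y:L\to\{0,1\}$ and a hidden target $\tau:U\to\{0,1\}$. We assume that every unlabeled node has a path to $L$, since the bandwidth does not affect the others.

**Definition 1 (Graph family).** Each edge $e$ has a real *cost* $c_e$ and a *multiplier* $a_e\in[1/A,1]$. Its weight at parameter $t>0$ is
$$w_e(t)=a_e e^{-tc_e}.$$

The Gaussian kernel is the case $t=1/\sigma^2$, $c_{uv}=d(u,v)^2$ and $A=1$. The edge set is arbitrary, so both complete and mutual $k$-nearest-neighbor graphs are included. Multipliers allow a label penalty $\lambda(f_x-y_x)^2$ in place of clamping, as in Delalleau et al. [2005]: join $x$ to a clamped copy by an edge of cost $0$ and relative multiplier $\lambda$.

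Let $H_t(u,\cdot)$ be the distribution of the first labeled node hit by the random walk from $u$ with weights $w(t)$. The harmonic soft label is
$$f_u(t)=\sum_{x\in L}H_t(u,x)\,y_x.$$

**Definition 2 (Losses).** For a margin $\gamma\ge0$, let
$$l^\gamma(t)=\frac1{|U|}\sum_{u\in U}\mathbb I\big[\,|f_u(t)-\tau(u)|\ge\tfrac12-\gamma\,\big],\qquad l^{\rm abs}(t)=\frac1{|U|}\sum_{u\in U}|f_u(t)-\tau(u)|.$$
The 0–1 loss is $l=l^0$, with ties counted as mistakes.

*Problem statement*: Given a range $t\in[t_{\min},2^Rt_{\min}]$, a margin $\gamma$ and a slack $\alpha$, find $\hat t$ with
$$l(\hat t)\le\inf_t l^\gamma(t)+\alpha.$$
In the distributional setting, both sides are averaged over a random instance. In the online setting, they are averaged over a sequence of instances.

Note that $R$ is only logarithmic in $\sigma_{\max}/\sigma_{\min}$. The notation $\tilde O$ hides polylogarithmic factors in $n$, $A$, $R$, the number of instances, and the inverse error parameters. It hides no dependence on the costs. Running times are expected numbers of real arithmetic operations. We write $d_{\rm TV}$ for total variation distance.

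## 3 Soft Labels at All Bandwidths

Fix $\epsilon\in(0,1/2)$, and set
$$\eta=\frac{\epsilon}{2n},\qquad \Lambda=\big\lceil\ln(An^4/\eta)\big\rceil.$$
We split the range into $R$ *windows* $[t_0,2t_0]$ and process each separately. Multiplying the costs by $t_0$ lets us assume that the window is $[1,2]$.

For $u\in U$, let $\beta(u)$ be the minimum, over paths from $u$ to $L$, of the largest cost on the path. The *level* of $u$ is $\lfloor\beta(u)/\Lambda\rfloor$, and labeled nodes have level $-\infty$. Let $V_j$ be the set of nodes of level $j$. For $v\in V_j$, let $P_t(v,\cdot)$ be the distribution of the first node of level below $j$ hit by the walk from $v$.

**Definition 3 (Local network).** For a nonempty finite level $j$, the network $N_j$ has interior $I_j=V_j\cup V_{j+1}$. Its boundary $X_j$ consists of the neighbors of $I_j$ with level below $j$. It contains the edges inside $I_j$ and those between $I_j$ and $X_j$. Each edge keeps its multiplier, and its cost becomes $c_e-j\Lambda$, clipped to $[-\Lambda,2\Lambda]$.

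Let $\tilde P_t(v,\cdot)$ be the hitting distribution on $X_j$ of the walk in $N_j$ from $v\in V_j$. Let $m_j$ be the number of edges of $N_j$. An edge lies in $N_j$ only if its higher endpoint has level $j$ or $j+1$, so $\sum_jm_j\le2m$.

The algorithm rests on three lemmas. The first says that each stage of the walk is determined by its local network.

**Lemma 3.1.** *For all $v\in U$ and $t\in[1,2]$, we have $d_{\rm TV}\big(P_t(v,\cdot),\tilde P_t(v,\cdot)\big)\le\eta$.*

*Proof Sketch.* Very light edges carry almost no current, and very heavy edges have almost no voltage across them. The full proof is in Appendix A. ∎

The second lemma samples from a distribution that is seen only through a short linear sketch.

**Lemma 3.2.** *There are $q=O(\Lambda^3)$ and $\zeta=e^{-O(\Lambda)}$, depending only on $n$ and $\eta$, such that the following holds. For any set $X$ with $|X|\le n$, one can draw in time $O(|X|q)$ a matrix $S\in\mathbb R^{X\times q}$ and a map $\mathrm{Dec}:\mathbb R^q\to X$ with two properties.*

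*(a) $\mathrm{Dec}$ is determined by the signs of $O(q)$ affine functions, and is computable in time $O(q)$.*

*(b) Fix a probability vector $p$ on $X$. If a random vector $\hat s$ always satisfies $\|\hat s-p^\top S\|_\infty\le\zeta\max_{x,i}|S_{xi}|$, then the distribution of $\mathrm{Dec}(\hat s)$ is within total variation distance $\eta$ of $p$.*

*Proof Sketch.* We scale the coordinates by heavy-tailed random numbers taken from a Poisson process, and accept when one term dominates. The index of a dominant term has distribution exactly $p$ and is independent of the acceptance test. See Appendix B. ∎

It matters that $q$ depends only logarithmically on $1/\eta$. The walk may pass through polynomially many levels, and the errors of the stages add up.

The third lemma computes sketches for all $t$ together. Divide each rescaled window into $\lceil2e^{8\Lambda}/\zeta\rceil$ equal *cells*, and let $\bar t$ be the left endpoint of the cell containing $t$. There are
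$$M=R\,(nA/\epsilon)^{O(1)}$$
cells in total. They do not depend on the instance, and we never enumerate them.

**Lemma 3.3.** *Given $s\in\mathbb R^{X_j}$, one can compute in time $\tilde O(m_j)$ polynomials $Q_{v,s}$ of degree $O(\Lambda^2)$, one for each $v\in V_j$, such that*
$$\Big|Q_{v,s}(\bar t)-\sum_{x\in X_j}\tilde P_t(v,x)s_x\Big|\le\zeta\|s\|_\infty\qquad\text{for all }t\in[1,2].$$

*Proof Sketch.* The sum is the harmonic extension of $s$ in $N_j$. Since the local costs are $O(\Lambda)$, it is analytic and bounded in a complex neighborhood of width $\Omega(1/\Lambda)$. Chebyshev interpolation then needs $O(\Lambda^2)$ solves. See Appendix C. ∎

---

**Algorithm 1** ForestPath (one window)

1. Compute $\beta(\cdot)$ and the levels.
2. **For** each nonempty finite level $j$, with independent randomness:
   - Form $N_j$, and draw $(S,\mathrm{Dec})$ from Lemma 3.2 with $X=X_j$.
   - Apply Lemma 3.3 to each column $s^1,\dots,s^q$ of $S$.
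   - For each $v\in V_j$, define the pointer $\pi(v,t)=\mathrm{Dec}\big(Q_{v,s^1}(\bar t),\dots,Q_{v,s^q}(\bar t)\big)$, and list the cells at which it changes.
3. Apply the pointer changes to a dynamic forest in increasing order of $t$, keeping all past versions.
4. **Return** the map $\mathrm{root}(u,t)$, the labeled node reached from $u$ by following pointers at parameter $t$.

---

Our main result is the following guarantee.

**Theorem 3.4.** *Algorithm 1, applied to all windows, runs in time $\tilde O(mR)$. Its output satisfies the following.*

*(a) For every $u\in U$ and every $t$ in the range, the distribution of $\mathrm{root}(u,t)$ is within total variation distance $\epsilon$ of $H_t(u,\cdot)$.*

*(b) The forest is constant on each cell. It changes at $\tilde O(nR)$ values of $t$, which the algorithm lists.*

*(c) Any value $\mathrm{root}(u,t)$ can be retrieved in time $\tilde O(1)$.*

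*Proof.* Every pointer leads to a strictly lower level, so the pointers always form a forest rooted in $L$.

(a) Fix $t$. By the strong Markov property, $H_t(u,\cdot)$ is the absorption distribution of the chain with kernel $P_t$. This chain stops within $n$ steps.

For a fixed $v$, Lemma 3.3 supplies the hypothesis of Lemma 3.2(b) with $p=\tilde P_t(v,\cdot)$. Together with Lemma 3.1, this shows that the distribution of $\pi(v,t)$ is within $2\eta$ of $P_t(v,\cdot)$.

Pointers in the same level are dependent, but the pointer path from $u$ meets each level at most once. Its course up to entering level $j$ depends only on the randomness of higher levels. The path is therefore a Markov chain whose kernel at $v$ is the distribution of $\pi(v,t)$. Coupling the two chains step by step gives total error at most $2n\eta=\epsilon$.

(b) By Lemma 3.2(a), $\pi(v,t)$ is determined by the signs at $\bar t$ of $O(\Lambda^3)$ polynomials of degree $O(\Lambda^2)$. It therefore changes $O(\Lambda^5)$ times per window. Bisection over the cells, with Sturm's theorem to count roots, finds these changes in $\mathrm{poly}(\Lambda)$ operations per node.

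(c) Euler-tour trees [Henzinger and King, 1999], stored in balanced search trees, support link, cut and find-root in worst-case time $O(\log n)$. Find-root does not modify the structure. A pointer change is one cut and one link. We record the history of each memory cell [Driscoll et al., 1989], so a query on a past version costs one binary search per memory access. Each window has its own structure.

It remains to bound the time per window. Step 1 is a minimum spanning tree computation with $L$ contracted. Step 2 takes $\sum_j\tilde O(m_j)=\tilde O(m)$. Step 3 processes $\tilde O(n)$ changes. ∎

**Theorem 3.5.** *For $\gamma,\delta\in(0,1/2)$, one can build in time $\tilde O(mR/\gamma^2)$ estimates $\hat f_u(t)$ such that, with probability at least $1-\delta$,*
$$|\hat f_u(t)-f_u(t)|\le\gamma\qquad\text{for all }u\in U\text{ and all }t\text{ in the range.}$$
*One value $\hat f_u(t)$ is returned in time $\tilde O(1/\gamma^2)$. The whole piecewise constant function $\hat f_u(\cdot)$ is returned in time $\tilde O(nR/\gamma^2)$.*

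*Proof.* Run $\lceil2\gamma^{-2}\ln(2nM/\delta)\rceil$ independent copies of Algorithm 1 with $\epsilon=\gamma/2$. Let $\hat f_u(t)$ be the average of $y_{\mathrm{root}(u,t)}$ over the copies. By Theorem 3.4(a), its mean is within $\gamma/2$ of $f_u(t)$ for every $t$.

The estimate depends only on $u$ and the cell of $t$. By Hoeffding's inequality and a union bound over $nM$ pairs, with probability at least $1-\delta$ it is everywhere within $\gamma/2$ of its mean. To obtain $\hat f_u(\cdot)$, query each forest at its own change points and merge the lists. ∎

The forests do not depend on $y$, so the same forests serve any number of classes. For inputs of finite precision, no range has to be specified.

**Corollary 3.6.** *If $A=1$ and the costs are integers in $[0,2^b]$, then Theorems 3.4 and 3.5 hold for all $t\in(0,\infty)$, with $R=O(b+\log(n/\epsilon))$.*

*Proof.* Consider the spanning forests $F$ with exactly one labeled node in each tree. Choose one with probability proportional to $e^{-tc(F)}$, where $c(F)$ is its total cost. By Wilson [1996], $H_t(u,\cdot)$ is the distribution of the labeled node in the tree of $u$. There are at most $n^n$ such forests, and their costs are integers in $[0,n2^b]$.

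For $t\le t_{\min}:=\epsilon/(n2^b)$, moving $t$ to $t_{\min}$ multiplies each forest weight by a number in $[e^{-\epsilon},1]$. For $t\ge t_{\max}:=\ln(n^n/\epsilon)$, the minimum-cost forests are equally likely and have total probability at least $1-\epsilon$. So clamping $t$ to $[t_{\min},t_{\max}]$ changes $H_t$ by at most $\epsilon$ in total variation. Halving $\epsilon$ gives the claim. ∎

## 4 Learning the Bandwidth

We now turn Theorem 3.5 into feedback for a learner. Given an instance, build $\hat f$ with accuracy $\gamma/2$ and failure probability $\delta_0$. Draw one node $u\in U$ uniformly, observe $\tau(u)$, and set
$$\hat l(t)=\mathbb I\big[\,|\hat f_u(t)-\tau(u)|\ge\tfrac12-\tfrac\gamma2\,\big].$$
This function is constant on cells, has $\tilde O(nR/\gamma^2)$ pieces, and is computed in time $\tilde O(mR/\gamma^2)$.

When $\hat f$ is accurate, a mistake at $u$ forces $\hat l(t)=1$, which in turn forces a margin mistake at $u$. Hence, for every $t$,
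$$l(t)-\delta_0\le\mathbb E\,\hat l(t)\le l^\gamma(t)+\delta_0.\tag{1}$$

**Theorem 4.1.** *Let $\mathcal D$ be any distribution over instances. From $T=O\big(\alpha^{-2}\log\frac{nAR}{\gamma\delta}\big)$ independent instances, with one validation label each, one can find $\hat t$ such that, with probability at least $1-\delta$,*
$$\mathbb E_{\mathcal D}\,l(\hat t)\le\inf_t\mathbb E_{\mathcal D}\,l^\gamma(t)+\alpha.$$
*The time is $\tilde O(mR/\gamma^2)$ per instance. On a single instance with $T$ random validation labels, the same guarantee takes total time $\tilde O\big(mR/\gamma^2+nR/(\alpha\gamma)^2\big)$.*

*Proof.* Take $\delta_0=\alpha/4$ and $T=\lceil8\alpha^{-2}\ln(2M/\delta)\rceil$. The functions $\hat l_1,\dots,\hat l_T$ are independent and identically distributed. By Hoeffding's inequality, with probability at least $1-\delta$ their average is within $\alpha/4$ of its mean on all $M$ cells. Sort their breakpoints and return a minimizer $\hat t$ of the average. Applying (1) and the deviation bound at $\hat t$ and at any competitor loses four terms of size $\alpha/4$.

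For a single instance, build $\hat f$ once with failure probability $\delta/2$, and condition on its accuracy. Then apply the same argument to independently drawn nodes, with $\delta/2$ in place of $\delta$. ∎

In the online setting, an arbitrary sequence of instances is fixed in advance. In round $i$ the learner chooses $t_i$. It then sees the instance and the label of one uniformly random node.

**Theorem 4.2.** *There is an online learner that takes time $\tilde O(mR/\gamma^2)$ per round and satisfies*
$$\mathbb E\sum_{i=1}^Tl_i(t_i)\le\inf_t\sum_{i=1}^Tl_i^\gamma(t)+O\Big(\sqrt{T\log(nAR/\gamma)}\Big).$$

*Proof.* Take $\delta_0=1/T$, and run exponential weights over the $M$ cells with losses $\hat l_i$. Its expected regret on these losses is at most $\sqrt{(T/2)\ln M}$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Since $t_i$ is independent of $\hat l_i$, inequality (1) transfers this bound at an additive cost of $2$.

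Following Cohen-Addad and Kanade [2017], we store the weights in a tree of intervals. A lazily built segment tree over the cells supports sampling, and multiplying an interval by a constant, in time $O(\log M)$. Each piece of $\hat l_i$ needs one multiplication. ∎

**Remark 1.** For the absolute loss, one forest is enough. The function $\hat l(t)=\mathbb I[y_{\mathrm{root}(u,t)}\ne\tau(u)]$ has mean within $\epsilon$ of $l^{\rm abs}(t)$. Taking $\epsilon=\delta_0$, both proofs go through with $l^{\rm abs}$ on both sides and with $\delta_0$ in place of $\gamma$ inside the logarithms. There is then no margin, and the time per instance is $\tilde O(mR)$.

## 5 Hardness of Exact Tuning

Theorem 4.1 tunes one instance in nearly linear time whenever $1/\alpha$ and $1/\gamma$ are polylogarithmic. We show that the slack $\alpha$ is necessary, even if the margin is kept.

**Theorem 5.1.** *Assume SETH for randomized algorithms, and let $\gamma=\log^{-3}n$. For no constant $\delta>0$ can an algorithm find, in time $O(n^{5/4-\delta})$, a parameter $\hat t\in[1,2]$ with*
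$$l(\hat t)\le\inf_{t\in[1,2]}l^\gamma(t).$$
*This holds even when all targets are known and the input is a mutual 5-nearest-neighbor graph, given by adjacency lists, with $O(\log n)$-bit integer squared distances.*

*Proof Sketch.* Widely separated costs force the random walk to follow a directed branching program, and $t$ sets the bias of a coin that the program flips. Counting heads distinguishes $K$ biases with $\tilde O(K^4)$ nodes, as in the coin problem [Braverman et al., 2021]. The bandwidth thereby selects one of $K$ vectors, and $K^4$ output nodes test it for orthogonality against $K^4$ other vectors. Under SETH these tests need time $K^{5-o(1)}$. The full proof is in Appendix D. ∎

The same construction shows, unconditionally, that a constant fraction of the predictions can flip $\Omega(n^{1/4})$ times on $[1,2]$. It also shows that a fixed grid needs $\Omega(n^{1/4})$ points, even for small constant $\alpha$ and $\gamma$ (Remark 2).

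## 6 Conclusion

Harmonic soft labels at all Gaussian bandwidths can be approximated together in nearly linear time, on every graph. Up to a margin and logarithmic factors, learning the bandwidth is therefore as fast as reading the training instances, while exact tuning is conditionally superlinear.

Our results are theoretical. Each forest uses $O(\Lambda^5)$ solves per local network, and a practical implementation would need to reduce this number. We do not know whether the factor $1/\gamma^2$ in preprocessing can be improved. Extending the method to several bandwidths at once is also open.

## References

- N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, T.-D. Vuong. Log-concave polynomials IV. *STOC*, 2021.
- A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
- L. Avena, A. Gaudillière. Two applications of random spanning forests. *J. Theoret. Probab.*, 2018.
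- M.-F. Balcan, T. Dick, W. Pegden. Semi-bandit optimization in the dispersed setting. *UAI*, 2020.
- M.-F. Balcan, A. T. Nguyen, D. Sharma. Algorithm configuration for structured Pfaffian settings. arXiv:2409.04367, 2024.
- M.-F. Balcan, D. Sharma. Data driven semi-supervised learning. *NeurIPS*, 2021.
- M. Braverman, S. Garg, O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- M. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford, A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *STOC*, 2017.
- V. Cohen-Addad, V. Kanade. Online optimization of smoothed piecewise constant functions. *AISTATS*, 2017.
- O. Delalleau, Y. Bengio, N. Le Roux. Efficient non-parametric function induction in semi-supervised learning. *AISTATS*, 2005.
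- J. Driscoll, N. Sarnak, D. Sleator, R. Tarjan. Making data structures persistent. *JCSS*, 1989.
- A. Du, E. Huang, D. Sharma. Tuning algorithmic and architectural hyperparameters in graph-based semi-supervised learning with provable guarantees. arXiv:2502.12937, 2025.
- R. Gupta, T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM J. Comput.*, 2017.
- M. Henzinger, V. King. Randomized fully dynamic graph algorithms with polylogarithmic time per operation. *J. ACM*, 1999.
- R. Jayaram, D. Woodruff. Perfect $L_p$ sampling in a data stream. *FOCS*, 2018.
- Y. Pilavcı, P.-O. Amblard, S. Barthelmé, N. Tremblay. Graph Tikhonov regularization and interpolation via random spanning forests. *IEEE Trans. Signal Inf. Process. Netw.*, 2021.
- D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
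- D. Sharma, M. Jones. Efficiently learning the graph for semi-supervised learning. *UAI*, 2023.
- D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.*, 2011.
- D. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.
- W. Swartworth, D. Woodruff, S. Zhou. Perfect $L_p$ sampling with polylogarithmic update time. *FOCS*, 2025.
- L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 2005.
- D. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.
- X. Zhu, Z. Ghahramani, J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.

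## A Proof of Lemma 3.1

We use two facts about levels. Set $\beta=-\infty$ on $L$.

**(F1)** If an edge $e$ joins a node $u$ of level $i$ to a node $u'$ of lower level, then $c_e\ge i\Lambda$. Indeed, $\beta(u)\le\max\{c_e,\beta(u')\}$ and $\beta(u')<\beta(u)$, so $c_e\ge\beta(u)$.

**(F2)** A node $u$ of level $i$ has a path to $L$ whose costs are below $(i+1)\Lambda$ and whose nodes have level at most $i$. Any path attaining $\beta(u)$ has these properties.

By (F2), every interior node of $N_j$ is connected to $X_j$ within $N_j$.

Fix $v\in V_j$ and $t\in[1,2]$. Make all nodes of level below $j$ absorbing, and discard the edges among them. Subtract $j\Lambda$ from every cost, which does not change the walk.

Fix a set of absorbing nodes, and let $h(u)\in[0,1]$ be the probability that the walk from $u$ ends in this set. Let $g$ be the potential of the unit current from $v$ to the absorbing nodes, which are held at potential $0$. Differentiating the linear system for $h$ gives, for $e=\{u,u'\}$,
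$$\frac{\partial h(v)}{\partial w_e}=-\big(g(u)-g(u')\big)\big(h(u)-h(u')\big).\tag{2}$$

We transform the network into $N_j$ by changing one weight at a time, continuously. There are three kinds of change.

1. An edge of $N_j$ with shifted cost below $-\Lambda$ has its weight lowered to $a_ee^{t\Lambda}$.
2. An edge of $N_j$ with shifted cost above $2\Lambda$ has its weight raised to $a_ee^{-2t\Lambda}$.
3. An edge between $I_j$ and a level at least $j+2$ has its weight lowered to $0$. By (F1), its shifted cost is at least $2\Lambda$.

For the third kind, we lower the weights to a small positive value and then let it tend to $0$. Since all of $I_j$ is connected to $X_j$ within $N_j$, the value $h(v)$ converges to its value in $N_j$.

*Changes of kinds 2 and 3.* Throughout the process, (F2) gives a path from $v$ to an absorbing node whose weights are at least $e^{-t\Lambda}/A$. The value $g(v)$ is an effective resistance, so
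$$0\le g\le g(v)\le nAe^{t\Lambda}.$$
The changing weight stays in $[0,e^{-2t\Lambda}]$. By (2), each such change moves $h(v)$ by at most $nAe^{-\Lambda}$.

*Changes of kind 1.* An electrical current is acyclic, so its value on any edge is at most its total inflow. For $g$ the total inflow is $1$. For $h$ it is at most $m$, because by (F1) every edge to an absorbing node has weight at most $1$ throughout. Thus (2) has absolute value at most $m/w_e^2$. Integrating over $w_e\ge e^{t\Lambda}/A$, each such change moves $h(v)$ by at most $mAe^{-\Lambda}$.

The total change is at most $m\max\{n,m\}Ae^{-\Lambda}\le An^4e^{-\Lambda}\le\eta$. The chosen set of absorbing nodes was arbitrary, so this bounds the total variation distance. ∎

## B Proof of Lemma 3.2

### B.1 One trial

Give the elements $x\in X$ distinct names $\chi(x)\in\{\pm1\}^{\lceil\log_2n\rceil}$. For each $x$, draw a $\mathrm{Poisson}(1)$ number of *points* with *mark* $x$. Each point receives an independent uniform $\xi\in(0,1)$ and $r$ independent uniform signs $\omega_1,\dots,\omega_r$. Also draw a threshold $\theta$ uniformly from $[1,2]$.

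The trial contributes the following columns to $S$, where the sums run over the points with mark $x$:
$$S_0(x)=\sum\frac1\xi,\qquad S_i(x)=\sum\frac{\omega_i}{\xi}\quad(1\le i\le r),\qquad S'_b(x)=\chi_b(x)S_0(x)\quad(1\le b\le\lceil\log_2n\rceil).$$

Fix $p$, and let $s_0,s_i,s_b'$ be the inner products of $p$ with these columns. The trial *accepts* if
$$\Phi:=\min_{1\le i\le r}|s_i|-0.9\,s_0\ \ge\ \theta.$$
It then proposes the element whose name is $(\mathrm{sign}\,s'_b)_b$.

The *value* of a point with mark $x$ is $z=p_x/\xi$, so $s_0$ is the sum of all values. Since $|s_i|\le s_0$, acceptance implies $s_0\ge10$. Call an accepting trial *good* if some point has $z>\frac23s_0$, and *bad* otherwise. Call a point *large* if $z>1$, and *small* otherwise.

**Bad trials are rare.** Condition on the marks and on all $\xi$. Suppose that $s_0>0$ and all values are at most $\frac23s_0$. Then $\mathbb Es_i^2=\sum z^2\le\frac23s_0^2$. By Chebyshev's inequality, $|s_i|\ge0.9s_0$ has probability below $5/6$, independently for each $i$. So a trial is bad with probability at most $(5/6)^r$.

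**Good trials are unbiased.** The large points with mark $x$ are those with $\xi<p_x$. Under the substitution $\xi\mapsto\xi/p_x=1/z$, the large points form a Poisson process on $X\times(0,1)$ with intensity $p\otimes\mathrm{Lebesgue}$. This process is independent of the small points.

Condition on the small points, on $\theta$, and on the number, values and signs of the large points. The marks of the large points are then independent with distribution $p$. The conditioning determines whether the trial is good, and which point dominates. A dominant point has $z>20/3$, so it is large. Given that the trial is good, the mark of that point therefore has distribution exactly $p$.

In a good trial, each $s'_b$ has the sign of the corresponding bit of this mark's name, and $|s'_b|>s_0/3>3$. So the trial proposes this mark.

**Good trials are frequent.** With probability $1/e$ there is exactly one large point, and its value is then the inverse of a uniform variable. The sum $Z$ of the small values has mean
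$$\sum_x\int_{p_x}^1\frac{p_x}{\xi}\,d\xi=\sum_xp_x\ln\frac1{p_x}\le\ln n.$$
By Markov's inequality and independence, with probability at least
$$\rho:=\frac1{2e(20+38\ln n)}$$
we have $Z\le2\ln n$ and a single large point, of value $z\ge20+38\ln n$. Then $\Phi\ge0.1z-1.9Z\ge2$ and $z>2Z$, so the trial is good.

### B.2 Repetition and numerical error

Use $J=\lceil\rho^{-1}\ln(5/\eta)\rceil$ independent trials, with $r=\lceil\log_{6/5}(5J/\eta)\rceil$. The number of columns is $q=O(\Lambda^3)$.

The decoder applies the acceptance tests to its input and returns the proposal of the first accepting trial. If no trial accepts, or the proposed name is invalid, it returns a fixed element of $X$. It depends only on the signs of the functions $\pm s_i-0.9s_0-\theta$ and $s_b'$. This proves (a).

Set $B=(5nJ/\eta)^2$ and $\zeta=\eta/(20JB)$. Let $x^*$ be the dominant mark in the first good trial, or a fresh sample from $p$ if there is no good trial. Then $x^*$ has distribution $p$.

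Each of the following events, defined from the exact sketch, has probability at most $\eta/5$.

1. No trial is good.
2. Some trial is bad.
3. There are more than $5nJ/\eta$ points in total.
4. Some point has $\xi<\eta/(5nJ)$.
5. Some trial has $|\Phi-\theta|\le2\zeta B$.

Events 1 and 2 were bounded in Section B.1. Events 3 and 4 are bounded by Markov's inequality. Event 5 is bounded because $\theta$ is uniform and independent of $\Phi$.

Outside these events, all entries of $S$ have absolute value at most $B$. So $\hat s$ differs from the exact sketch by at most $\zeta B<1$ in each coordinate. This error changes no acceptance decision, and no name bit of a good trial. Hence $\mathrm{Dec}(\hat s)=x^*$ with probability at least $1-\eta$, which proves (b). ∎

## C Proof of Lemma 3.3

We use two published results.

*Solver* [Spielman and Teng, 2014]. Let $\mathcal L$ be a positive definite, symmetric, diagonally dominant matrix with $m'$ nonzero entries. The system $\mathcal Lh=\psi$ can be solved to error $\|\hat h-h\|_{\mathcal L}\le\delta'\|h\|_{\mathcal L}$ in expected time $m'\,\mathrm{polylog}(m')\log(1/\delta')$.

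*Interpolation* [Trefethen, 2013, Theorems 8.2 and 15.2]. Suppose a function is analytic and bounded by $C$ in the Bernstein ellipse of parameter $\varrho>1$ around an interval. Then its degree-$D$ Chebyshev interpolant has error at most $4C\varrho^{-D}/(\varrho-1)$ on the interval. Errors in the data are amplified by a factor of at most $1+\frac2\pi\ln(D+1)$.

Assume $\|s\|_\infty=1$. Let $h(t)$ be the harmonic extension of $s$ in $N_j$, so that $h_v(t)=\sum_x\tilde P_t(v,x)s_x$ for $v\in V_j$. It solves $\mathcal L(t)h=\psi(t)$, where $\mathcal L(t)$ is the Laplacian restricted to $I_j$ and $\psi_v(t)=\sum_{x\in X_j}w_{vx}(t)s_x$.

**Analytic extension.** Consider complex $t$ in the rectangle
$$\Omega=\Big\{\tfrac12\le\operatorname{Re}t\le3,\ \ |\operatorname{Im}t|\le\tfrac1{2\Lambda}\Big\}.$$
The local costs lie in $[-\Lambda,2\Lambda]$. So every weight has argument in $[-1,1]$ and modulus at least $e^{-6\Lambda}/A$.

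Let $\phi$ be a complex vector on $I_j$, extended by zero to $X_j$. Each interior node has a path to $X_j$, so Cauchy–Schwarz gives $\|\phi\|_2^2\le n^2\sum_{\{u,u'\}}|\phi_u-\phi_{u'}|^2$, where the sum is over the edges of $N_j$. Since $\cos1>1/2$,
$$\operatorname{Re}\big(\phi^*\mathcal L(t)\phi\big)=\sum_{\{u,u'\}}\operatorname{Re}w_{uu'}(t)\,|\phi_u-\phi_{u'}|^2\ge\frac{\|\phi\|_2^2}{2An^2e^{6\Lambda}}.\tag{3}$$
Thus $\mathcal L(t)$ is invertible, and $h$ is analytic on $\Omega$.

By (F1), boundary edges have nonnegative local cost, so $\|\psi(t)\|_2\le n^2/2$. With (3), this gives
$$|h_v(t)|\le An^4e^{6\Lambda}\le e^{7\Lambda}\qquad\text{on }\Omega.$$
Cauchy's estimate then gives $|h'_v(t)|\le2\Lambda e^{7\Lambda}\le e^{8\Lambda}$ on $[1,2]$. By the choice of the cells, $|h_v(t)-h_v(\bar t)|\le\zeta/2$.

**Interpolation.** The Bernstein ellipse around $[1,2]$ with $\varrho=1+1/\Lambda$ has semi-minor axis $(\varrho-1/\varrho)/4\le1/(2\Lambda)$ and lies in $\Omega$. The interpolation error is therefore at most $4\Lambda e^{7\Lambda}(1+1/\Lambda)^{-D}$. This is below $\zeta/4$ for some $D=O(\Lambda^2)$.

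It remains to compute $h$ at the $D+1$ Chebyshev points, to entrywise error $\zeta/(4(D+1))$. These points are real, and there the eigenvalues of $\mathcal L(t)$ lie between $e^{-O(\Lambda)}$ and $e^{O(\Lambda)}$. So solver accuracy $\delta'=e^{-O(\Lambda)}$ suffices. By (3), the residual certifies the error, and any failed run can be repeated.

Each solve takes time $\tilde O(m_j)$, and interpolation takes $\mathrm{poly}(D)$ operations per node. The three errors sum to at most $\zeta$. ∎

## D Proof of Theorem 5.1

In Orthogonal Vectors, we are given sets $\mathcal A,\mathcal B\subseteq\{0,1\}^d$ of size $N$, and ask whether some $a\in\mathcal A$ and $b\in\mathcal B$ satisfy $\langle a,b\rangle=0$. Take $d$ to be a power of two with $d=\Theta(\log^2N)$. Under SETH, no randomized algorithm solves this problem in time $O(N^{2-\delta'})$, for any $\delta'>0$ [Williams, 2005].

Split $\mathcal A$ into $O(N^{3/4})$ groups of $K=\lceil N^{1/4}\rceil$ vectors, repeating vectors if needed. For each group $a_1,\dots,a_K$ we build one tuning instance.

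**The circuit.** We first describe a directed acyclic circuit. Its leaves are labeled nodes, and the value of every other node is an average of the values of its children.

Let $p(t)=1/(1+e^t)$, which covers $[\frac18,\frac14]$ as $t$ ranges over $[1,2]$. Put $p_i=\frac18+\frac i{8K}$ and $F=256K^2d$. For $0\le s\le F$, let $\iota(s)$ be an index $i\in[K]$ for which $p_i$ is nearest to $s/F$. Let $Y\sim\mathrm{Bin}(F,p(t))$. If $p(t)=p_i$, Chebyshev's inequality gives
$$\Pr[\iota(Y)\ne i]\le\frac{(16K)^2}{4F}=\frac1{4d}.\tag{4}$$

For each coordinate $k\in[d]$, build a triangular array of nodes $(r,s)$ with $0\le s\le r\le F$.

- For $r<F$, node $(r,s)$ averages $(r+1,s)$ and $(r+1,s+1)$ with weights $1-p(t)$ and $p(t)$.
- Node $(F,s)$ averages three new leaves, labeled $a_{\iota(s),k}$, $0$ and $0$.

The apex then has value $x_k=\frac13\mathbb E\,a_{\iota(Y),k}$.

For each $b\in\mathcal B$, add the following nodes.

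- A complete binary tree averages $d$ inputs. The $k$-th input is $x_k$ if $b_k=1$, and a leaf labeled $0$ otherwise. Its root has value $\mu_b/(3d)$, where $\mu_b=\mathbb E\langle a_{\iota(Y)},b\rangle$.
- A chain starts from the average of three leaves labeled $1,1,0$. It averages repeatedly with a new leaf labeled $1$, until it reaches the value $1-\frac1{6d}$.
- An *output node* $o_b$ averages the root of the tree and the end of the chain. Its value is
$$\frac12+\frac{\mu_b-1/2}{6d}.\tag{5}$$

We distribute each $x_k$ through a binary tree of single-child nodes. Every node then has at most two parents and three children, and the total number of nodes is $n=O(d^3N)$.

Output nodes get target $0$. Each other unlabeled node has a value that is always at most $1/3$ or always at least $2/3$, and it gets the nearer label as its target.

**The graph.** Number the unlabeled nodes $\nu(v)=1,2,\dots$ so that children come before parents. Let $\Gamma=\lceil\ln(200nd)\rceil$. The edge from $v$ to a child has cost $\Gamma\nu(v)$, plus $1$ if that child has weight $p(t)$.

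From any unlabeled node, the walk steps to a parent with probability at most $2e^{-\Gamma}$. Given that it steps to a child, it follows the weights of the circuit. So every soft label is within $2ne^{-\Gamma}\le\frac1{100d}$ of its circuit value.

To realize this as a nearest-neighbor graph, let $C$ be the largest cost and $C'=C+2$. Add six labeled points, and define squared distances as follows:

| Pair | Squared distance |
|---|---|
| Two new points | $C'$ |
| The ends of a circuit edge $e$ | $C'+c_e$ |
| A new point and a circuit node | $C'+C+1$ |
| Any other pair | $C'+C+2$ |

All distances are within a factor $\sqrt2$ of each other, so they form a metric. The five nearest neighbors of a new point are the other new points. Those of a circuit node are its circuit neighbors, completed by new points. The mutual 5-nearest-neighbor graph is therefore the circuit graph together with a separate labeled clique. Adding $C'$ to all costs does not change the walk.

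**Correctness.** For large $N$ we have $\gamma\le\frac1{100d}$, and only output nodes can be mistakes or margin mistakes.

Suppose $\langle a_i,b\rangle=0$. At $p(t)=p_i$, inequality (4) gives $\mu_b\le1/4$. By (5), the soft label of $o_b$ is at most $\frac12-\frac1{24d}+\frac1{100d}<\frac12-\gamma$. Thus $\inf_tl^\gamma(t)\le(N-1)/|U|$, and a valid answer $\hat t$ classifies some output node $o_{b'}$ correctly. By (5) again, $\mu_{b'}<0.6$ at $\hat t$.

If the group contains no vector orthogonal to a vector of $\mathcal B$, then $\mu_b\ge1$ for every $b$ and every $t$.

Evaluating the circuit at $\hat t$ distinguishes the two cases in time $\tilde O(n)$. We run the tuning algorithm $O(\log N)$ times on each group to reduce its failure probability. A running time of $O(n^{5/4-\delta})$ would then solve Orthogonal Vectors in time $\tilde O(N^{2-\delta}+N^{7/4})$, contradicting SETH. ∎

**Remark 2.** Take $d=1$, and let $\mathcal B$ consist of $N=K^4$ copies of the vector $(1)$. Then $n=\Theta(K^4)$, and the output nodes are a constant fraction of all nodes.

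If the $a_i$ alternate between $0$ and $1$, then (4) and (5) show that every output node flips at least $K-1$ times.

If instead $a_i=0$ for a single index $i$, all output nodes are correct with constant margin at $p(t)=p_i$. An output node can be correct only where $\Pr[\iota(Y)=i]>0.4$, and at any one $t$ this holds for at most two indices $i$. A grid that succeeds for every choice of $i$ therefore has at least $K/2=\Omega(n^{1/4})$ points.
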